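# On the cost of computing the stability radii of a vector combinatorial problem with a parametric optimality principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear vector problem on subsets of an $m$-element set, with criteria split into groups and integer coefficients of polynomial length. The efficient set is listed, and the feasible set is accessible through a solver. For the jointly-extremal principle with a fixed number $n\ge2$ of criteria, each having a unique minimizer, estimating the $l_\infty$ stability radius within a factor $\alpha\le m/3$ takes $e^{mI(1/\alpha)}$ calls of the scalar solver in the worst case, up to polynomial factors. Here $\ln2-I(x)$ is the entropy of a random sign with mean $x$. For any fixed partition, with an $\varepsilon$-constraint solver and at most $m^c$ efficient solutions ($c\ge3$ fixed), the best factor attainable with polynomially many calls has order $\sqrt{m/\ln m}$. For the two-criteria jointly-extremal closure problem, which is polynomially solvable, the stability radius is NP-hard to compute. In contrast, the quasi-stability radius is found exactly with polynomially many calls.

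**Mathematics subject classification:** 90C29, 90C31, 68Q17.

**Keywords and phrases:** Jointly-extremal optimality, Pareto optimality, stability radius, quasi-stability radius, oracle complexity, isoperimetric number.

## 1 Problem statement

Let $N_m=\{1,\dots,m\}$, $m\ge2$, and let $T\subseteq2^{N_m}$ be a family of at least two *trajectories*. For a vector $w$ write $w(t)=\sum_{j\in t}w_j$. A matrix $A=[a_{ij}]\in\mathbf Z^{n\times m}$ defines the criteria
$$f_i(t,A)=\sum_{j\in t}a_{ij}\to\min_{t\in T},\qquad i\in N_n.$$
Split $N_n$ into nonempty groups $J_1,\dots,J_s$ and put $q=\max_k|J_k|$. As in [1], a trajectory is *efficient* if it is Pareto optimal for the criteria of at least one group. Let $L$ be the set of efficient trajectories and $l=|L|$. For $s=1$ this is the Pareto set. For $s=n$ it is the *jointly-extremal* set, which consists of the minimizers of the individual criteria.

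Add to $A$ a real matrix $B$, measured by $\|B\|=\max|b_{ij}|$. The *stability radius* $\rho_1$ is the supremum of those $\varepsilon\ge0$ for which no $B$ with $\|B\|<\varepsilon$ creates a new efficient trajectory. The *quasi-stability radius* $\rho_2$ is defined in the same way for the loss of an efficient trajectory. Whenever $\rho_1$ is discussed, we assume $L\ne T$.

Put $\Delta(t,t')=|t\triangle t'|$ and $g_i(t,t',A)=f_i(t,A)-f_i(t',A)$. Emelichev, Gurevsky and Platonov [1] proved that
$$\rho_1=\min_{k\in N_s}\ \min_{t\in T\setminus L}\ \max_{t'\in L}\ \min_{i\in J_k}\frac{g_i(t,t',A)}{\Delta(t,t')},\tag{1}$$
$$\rho_2=\min_{t'\in L}\ \max_{k\in N_s}\ \min_{t\in T\setminus\{t'\}}\ \max_{i\in J_k}\frac{g_i(t,t',A)}{\Delta(t,t')}.\tag{2}$$

Both formulas run over all of $T$. For one criterion and one optimal trajectory, enumeration is unnecessary: Chakravarti and Wagelmans [2] showed that polynomially many solutions of the optimization problem determine the radius. Special classes had been treated by Gordeev [3], and the radius of a single Pareto optimal solution is studied in [4, 5]. The hardness results of [6] concern a problem that is itself NP-hard.

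The jointly-extremal principle suggests a sharper question. When the minimizers are unique, the whole vector problem is solved by $n$ scalar optimizations. Are its two radii equally cheap? If not, what does a given accuracy cost, and how does the cost depend on the partition?

An *$r$-solver* receives rational vectors $w^1,\dots,w^r$ and bounds $\theta_2,\dots,\theta_r\in\mathbf Q\cup\{+\infty\}$. It returns a solution of
$$w^1(t)\to\min,\qquad t\in T,\quad w^i(t)<\theta_i\quad(2\le i\le r),$$
or reports infeasibility. Thus the $q$-solver handles the usual $\varepsilon$-constraint subproblem of a group. For $s=n$ it is just the scalar solver.

An algorithm is given $A$, the partition, the list $L$ and a rational $\alpha\ge1$. It has access to $T$ only through a solver, and must work however the solver breaks ties. It *$\alpha$-estimates* $\rho_1$ if it returns a number in $[\rho_1,\alpha\rho_1]$. A randomized algorithm must do so with probability at least $2/3$.

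The cost will be expressed through the even convex function
$$I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{\nu\ge1}\frac{x^{2\nu}}{2\nu(2\nu-1)},\qquad|x|\le1.$$
It satisfies $x^2/2\le I(x)\le x^2\ln2$. For $x>1$ we set $I(x)=\ln2$. We use standard facts about entropy and the Kullback–Leibler divergence $\mathrm{KL}$ [7], among them
$$\frac{e^{-aI(1-2v/a)}}{a+1}\le2^{-a}\binom av\le2^{-a}\sum_{i\le v}\binom ai\le e^{-aI(1-2v/a)},\qquad0\le v\le a/2.\tag{3}$$
By (1) and (2), both $m!\rho_1$ and $m!\rho_2$ are integers in $[0,m!\|A\|]$. Bisection on this range takes at most $\Lambda=\lceil\log_2(m!\|A\|+1)\rceil$ steps.

Our main results are the matching bounds in Corollaries 3 and 4. Random sign directions and the factor $\sqrt{m/\ln m}$ are familiar from the estimation of diameters of convex bodies [8, 9]. There a direction must correlate with one unknown vector. Here it must satisfy $l$ inequalities of different scales at once, and Lemma 2(b) achieves this with polynomial dependence on $l$. Hiding a solution from a solver is also a known method; see [10, 11] for the closest combinatorial versions.

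## 2 Stability radius: upper bounds

Let $0<\delta\le1$. We say that a set $y\subseteq N_m$ *$\delta$-separates* $t$ from $L$ if
$$\Delta(y,t')-\Delta(y,t)\ge\delta\,\Delta(t,t')\qquad\text{for all }t'\in L.$$
A family $Y$ is a *$\delta$-test family* if every $t\in2^{N_m}\setminus L$ is $\delta$-separated from $L$ by some $y\in Y$. This notion involves only $L$, and not the rest of $T$.

**Lemma 1.** *Given a $(1/\alpha)$-test family $Y$, one can $\alpha$-estimate $\rho_1$ with at most $|Y|\,s(l+1)^{q-1}\Lambda$ calls of the $q$-solver.*

*Proof.* Let $B_y$ have entries $-1$ in the columns $j\in y$ and $+1$ elsewhere. This is the form of the extremal perturbations in [1]. Since $f_i(t,B_y)=\Delta(y,t)-|y|$, we have
$$g_i(t,t',A+\lambda B_y)=g_i(t,t',A)-\lambda\bigl(\Delta(y,t')-\Delta(y,t)\bigr).\tag{4}$$
Call $\lambda>0$ *critical* if there are $y\in Y$, $k\in N_s$ and $t\in T$ such that
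$$\forall t'\in L\ \ \exists i\in J_k\quad g_i(t,t',A+\lambda B_y)<0.\tag{5}$$
Such a $t$ cannot lie in $L$. Hence (1), (4) and the triangle inequality give $\rho_1<\lambda$ for every critical $\lambda$. Conversely, every $\lambda>\alpha\rho_1$ is critical: take $k,t$ attaining (1) and $y\in Y$ that $(1/\alpha)$-separates $t$ from $L$.

To test criticality, fix $y$, $k$ and $i_0\in J_k$, and put $A'=A+\lambda B_y$. For every choice of
$$\theta_i\in\{f_i(t',A'):t'\in L\}\cup\{+\infty\},\qquad i\in J_k\setminus\{i_0\},$$
minimize $f_{i_0}(\cdot,A')$ subject to $f_i(\cdot,A')<\theta_i$, and check the answer against (5). Suppose that some $t$ satisfies (5), and choose each $\theta_i$ as the least admissible value above $f_i(t,A')$. The answer to this call satisfies every inequality in (5) that $t$ satisfies. So at most $|Y|s(l+1)^{q-1}$ calls decide criticality.

For an integer $u\ge0$ take a rational $\lambda$ with $\alpha u<m!\lambda<\lfloor\alpha u\rfloor+1$. If $\lambda$ is critical, then $m!\rho_1\le\alpha u$. Otherwise $m!\rho_1>u$. Starting from $u_-=-1$ and $u_+=m!\|A\|$, bisection therefore maintains
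$$u_-<m!\rho_1\le\alpha u_+.$$
After at most $\Lambda$ steps $u_+=u_-+1$, and $\alpha u_+/m!$ is the required estimate. $\square$

**Lemma 2.** *Let $t\subseteq N_m$, $t\notin L$, $0<\delta\le1$ and $\eta>0$.*

(a) *A uniformly random $y\subseteq N_m$ $\delta$-separates $t$ from $L$ with probability at least*
$$(m+1)^{-2^{l+1}}e^{-mI(\delta)}.$$

(b) *Choose $z\in L$, then $d\in\{0,\dots,m\}$, then $y$ with $\Delta(y,z)=d$, each uniformly. Then $y$ $\delta$-separates $t$ from $L$ with probability at least*
$$\tfrac1{24}(ml)^{-5-4/\eta}e^{-mI((1+\eta)\delta)}.$$

*Proof.* Put $\xi_j=1$ if $y$ and $t$ agree on the element $j$, and $\xi_j=-1$ otherwise. Separation is the event
$$G=\Bigl\{\sum_{j\in t\triangle t'}\xi_j\ge\delta\,|t\triangle t'|\ \text{ for all }t'\in L\Bigr\}.$$

(a) The sets $t\triangle t'$ cut $N_m$ into at most $2^l$ nonempty atoms. It suffices that the mean of $\xi$ on every atom be at least $\delta$. For an atom of size $a$ this means at most $v=\lfloor a(1-\delta)/2\rfloor$ negative signs.

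If $v+1>a/2$, this has probability at least $1/2$. Otherwise $0\le1-2(v+1)/a<\delta$, and by (3) the probability is at least
$$2^{-a}\binom av\ge\frac{2^{-a}}a\binom a{v+1}\ge\frac{e^{-aI(\delta)}}{a(a+1)}.$$
In both cases it is at least $(m+1)^{-2}e^{-aI(\delta)}$. Multiplying over the atoms proves (a).

(b) Let $\mu$ be the law of $y$. Let $P_{z,x}$ be the law under which $y$ agrees with $z$ on each element independently with probability $(1+x)/2$. It is constant on each sphere about $z$, so
$$\mu\ge\frac{P_{z,x}}{l(m+1)}\qquad(z\in L,\ |x|\le1).\tag{6}$$
Put $\gamma=(1+\eta)\delta$. If $\gamma\ge1$, apply (6) with $x=0$ to the outcome $y=t$. Assume from now on that $\gamma<1$.

Let $z$ be a member of $L$ nearest to $t$, and put $D=\Delta(t,z)\ge1$. Choose $\theta\in(\delta,1)$ with
$$D\int_\delta^\theta\frac{x-\delta}{1-x^2}\,dx=\ln(ml).\tag{7}$$
This is possible because the integral diverges at $1$. Differentiation in $\theta$ shows that the integral is the divergence $\mathrm{KL}$ of a random sign with mean $\delta$ from one with mean $\theta$. Every set $t\triangle t'$ has at least $D$ elements. By the Chernoff bound, each inequality in $G$ therefore fails under $P_{t,\theta}$ with probability at most $1/(ml)$. Hence
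$$P_{t,\theta}(G)\ge1-1/m.\tag{8}$$

We now move the centre from the unknown set $t$ to $z$. Put $\kappa=1-2D/m$. Under $P_{t,\theta}$, the expected number of agreements with $z$ is $m(1+\kappa\theta)/2$. Subtracting entropy from cross-entropy gives
$$\mathrm{KL}(P_{t,\theta}\,\|\,P_{z,\kappa\theta})=F(\theta),\qquad\text{where }F(x)=m\bigl(I(x)-I(\kappa x)\bigr).$$
Since $1-\kappa^{2\nu}\le\nu(1-\kappa^2)$ and $m(1-\kappa^2)\le4D$, for $0\le x<1$ we have
$$0\le F'(x)=m\sum_{\nu\ge1}\frac{(1-\kappa^{2\nu})x^{2\nu-1}}{2\nu-1}\le\frac{4Dx}{1-x^2}.$$
For $x\ge\gamma$ we also have $x\le(1+1/\eta)(x-\delta)$. Integrating from $\gamma$ to $\theta$ and using (7) and $F(\gamma)\le mI(\gamma)$, we obtain
$$F(\theta)\le mI(\gamma)+4(1+1/\eta)\ln(ml).\tag{9}$$
If $\theta\le\gamma$, the same bound follows from monotonicity of $F$.

The data processing inequality gives $\mathrm{KL}(P\|P')\ge P(G)\ln(1/P'(G))-\ln2$ for any two laws $P,P'$. Together with (8) and $F(\theta)\le m\ln2$, this yields
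$$\ln\frac1{P_{z,\kappa\theta}(G)}\le\frac m{m-1}\bigl(F(\theta)+\ln2\bigr)\le F(\theta)+4\ln2.$$
Now (b) follows from (6), (9) and $16(m+1)\le24m$. $\square$

**Theorem 1.** *For every partition, every $\alpha\ge1$ and every rational $\eta>0$, the radius $\rho_1$ can be $\alpha$-estimated with at most*
$$3ms(l+1)^{q-1}\Lambda\cdot\min\Bigl\{(m+1)^{2^{l+1}}e^{mI(1/\alpha)},\ \ 24(ml)^{5+4/\eta}e^{mI((1+\eta)/\alpha)}\Bigr\}$$
*calls of the $q$-solver. A deterministic algorithm achieves this bound. So does a randomized algorithm whose remaining work is polynomial in the bound and the input length.*

*Proof.* Let $p$ be the larger of the two probability bounds in Lemma 2 for $\delta=1/\alpha$. Draw between $2m/p$ and $3m/p$ independent sets from the corresponding law. They fail to form a $\delta$-test family with probability at most $2^me^{-2m}<1/3$. Now apply Lemma 1. A deterministic algorithm can find a test family of this size by exhaustive search, which needs no calls. $\square$

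If $L=\{z\}$, the single set $N_m\setminus z$ forms a $1$-test family. Thus Lemma 1 contains a known result.

**Corollary 1** [2]. *The stability radius of a scalar problem with a unique optimal trajectory can be found exactly with polynomially many calls of the scalar solver.*

Taking $\eta=1$ in Theorem 1 gives the following statement, in which $n$ need not be fixed.

**Corollary 2.** *Let $s=n$, let each criterion have a unique minimizer, and let arbitrary linear functions be minimizable over $T$ in polynomial time. Then $\rho_1$ can be $\lceil\sqrt{m/\ln m}\,\rceil$-estimated in randomized polynomial time.*

## 3 Stability radius: lower bounds

All bounds in this section concern the worst-case number of calls, and hold for randomized algorithms. Given a family $T_0$, we say that a call *exposes* a set $t$ if $t$ satisfies the constraints of the call and is strictly better than every member of $T_0$ that satisfies them.

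**Lemma 3.** *Let $t$ be a random set such that the problems on $T_0$ and $T_0\cup\{t\}$, with the same matrix and partition, always have the same efficient set. Suppose that*
$$\rho_1(T_0)>\alpha\rho_1(T_0\cup\{t\})\tag{10}$$
*with probability at least $\pi$, and that each fixed call exposes $t$ with probability at most $p$. Then $\alpha$-estimation on these problems requires at least $(\pi-2/3)/p$ calls.*

*Proof.* Fix a solver for $T_0$. Let the solver for $T_0\cup\{t\}$ return $t$ when it is exposed, and the answer for $T_0$ otherwise. Run an algorithm making at most $Q$ calls on both problems with the same random bits. The run on $T_0$ is independent of $t$, so the runs differ with probability at most $Qp$. If they coincide and (10) holds, at least one output is wrong. Hence $\pi-Qp\le2/3$. $\square$

Put $h=\lfloor(m-1)/2\rfloor$ and $X=N_{2h}$, so that $m\notin X$. For a nonempty family $U\subseteq2^X$ define
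$$T(U)=\{\emptyset,X\}\cup\{u\cup\{m\}:u\in U\},\qquad\omega(U)=\max_{u\in U}\min\{|u|,2h-|u|\}.$$
Let $s=n\ge2$. For $j\in X$ put $a_{1j}=1$ and $a_{ij}=-1$, $i\ge2$. Put $a_{im}=m^2$ for all $i$, and let any other entries be zero.

The unique minimizer of $f_1$ is $\emptyset$, and that of every other criterion is $X$. Thus $L=\{\emptyset,X\}$. All numerators in (1) lie in $[m^2-2h,\,m^2+2h]$, whence
$$\frac{m^2-2h}{1+\omega(U)}\le\rho_1\le\frac{m^2+2h}{1+\omega(U)}.\tag{11}$$
We write $U_K=\{u\subseteq X:\min\{|u|,2h-|u|\}\le K\}$.

**Theorem 2.** *Let $s=n\ge2$, $m\ge6$ and $1\le\alpha\le m/3$. Then $\alpha$-estimation of $\rho_1$ requires at least*
$$\frac{e^{mI(1/\alpha)}}{23m^3}$$
*calls of the scalar solver, even if $l=2$, $\|A\|=m^2$ and each criterion has a unique minimizer.*

*Proof.* Put $K=\lfloor h/\alpha\rfloor-1$, so that $0\le K<h$. Let $T_0=T(U_K)$ and $t=u\cup\{m\}$, where $u$ is a uniformly random $h$-element subset of $X$. By (11) and $m^2>2h(2h+1)$,
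$$\rho_1(T_0)\ge\alpha\,\frac{m^2-2h}h>\alpha\,\frac{m^2+2h}{h+1}\ge\alpha\rho_1(T_0\cup\{t\}).$$

Fix a call with objective $w$. Let $\mathcal E$ be the family of $h$-element sets $u\subseteq X$ for which it exposes $u\cup\{m\}$, and suppose that $\mathcal E\ne\emptyset$. Write the mean of the indicator vectors of its members as $(\mathbf1+x)/2$. Then $x\in[-1,1]^X$ and $\sum_jx_j=0$.

We claim that $\sum_j|x_j|>2K$. Otherwise the positive and negative parts $x^+,x^-\in[0,1]^X$ each have coordinate sum at most $K$. Each is then a convex combination of indicator vectors of sets of size at most $K$. Consequently
$$\tfrac12(\mathbf1+x)=\tfrac12x^++\tfrac12(\mathbf1-x^-)$$
lies in the convex hull of the indicator vectors of $U_K$. This is impossible, since every member of $\mathcal E$ has smaller $w$-value than every member of $U_K$.

Subadditivity of entropy and convexity of $I$ now give
$$\ln|\mathcal E|\le\sum_{j\in X}\bigl(\ln2-I(x_j)\bigr)\le2h\ln2-2hI(K/h).$$
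As $\binom{2h}h\ge2^{2h}/m$, the call exposes $t$ with probability at most $me^{-2hI(K/h)}$.

Finally, $0\le1/\alpha-K/h\le2/h$. By convexity,
$$I(1/\alpha)-I(K/h)\le I(1)-I(1-2/h)\le\frac{\ln(eh)}h.$$
Since $0\le m-2h\le2$, it follows that $2hI(K/h)\ge mI(1/\alpha)-2\ln(em)$. Apply Lemma 3 with $\pi=1$ and $p=e^2m^3e^{-mI(1/\alpha)}$, noting that $3e^2<23$. $\square$

A solver with side constraints could find the hidden trajectory above by prescribing its cardinality. The next theorem shows that no fixed number of constraints improves the exponent once $L$ may have quadratic size. Its instances have ties between efficient trajectories.

We use Harper's theorem [12] in the following form. If a family of subsets of an $a$-element set has at least $\sum_{i\le v}\binom ai$ members, then at least $\sum_{i\le v+K}\binom ai$ sets lie within distance $K$ of it.

**Theorem 3.** *For every integer $r\ge1$ and every $\eta\in(0,1)$ there is $m_0$ with the following property. For $m\ge m_0$, $1\le\alpha\le\sqrt m$ and any partition, $\alpha$-estimation of $\rho_1$ requires at least*
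$$\tfrac15\,e^{mI((1-\eta)/\alpha)}$$
*calls of the $r$-solver, even if $l\le rm^2$ and $\|A\|=1$.*

*Proof.* Put $h'=h-\sqrt{h\ln(10rm^2)}$ and $K=\lfloor h'/\alpha\rfloor-1$. For large $m$ we have $0\le K<h$.

A *region* is an intersection of $r$ families of the form $\{u\subseteq X:w(u)<\theta\}$. Each such family is determined by an open cell of the arrangement of the $2^{2h}$ hyperplanes $w(u)=\theta$ in $\mathbf R^{2h+1}$. There are at most $(2^{2h}+1)^{2h+1}\le2^{m^2}$ cells, and hence at most $2^{rm^2}$ regions.

Call a region *large* if it has at least $\sum_{i\le h-K}\binom{2h}i$ members. By Harper's theorem, more than half of all subsets of $X$ lie within distance $K$ of a large region. So $rm^2$ independent uniform subsets all miss this neighbourhood with probability less than $2^{-rm^2}$. By the union bound, there is a family $L\subseteq2^X$ with $|L|\le rm^2$ whose $K$-neighbourhood $U\subseteq2^X$ meets every large region.

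Let $T_0=L\cup\{u\cup\{m\}:u\in U\}$, and let every row of $A$ be the $m$-th unit vector. Let $t=u\cup\{m\}$, where $u\subseteq X$ is uniformly random. For any partition, both problems have efficient set $L$. Formula (1) gives
$$\rho_1(T_0)\ge\frac1{K+1}\ge\frac\alpha{h'}.$$
By Hoeffding's inequality, for each $z\in L$ the event $\Delta(u,z)<h'$ has probability at most $e^{-(h-h')^2/h}=1/(10rm^2)$. Thus, with probability at least $9/10$, we have $\rho_1(T_0\cup\{t\})\le1/(h'+1)$, and (10) holds.

For a fixed call, the sets $u$ for which $u\cup\{m\}$ is exposed form a region disjoint from $U$. This region is not large, so by (3) its probability is at most $e^{-2hI(K/h)}$. Convexity gives $2hI(K/h)\ge mI(2K/m)$. Moreover, for large $m$, uniformly in $\alpha\le\sqrt m$,
$$\frac{2K}m\ge\frac{2h'-4\alpha}{m\alpha}\ge\frac{1-\eta}\alpha.$$
Lemma 3 with $\pi=9/10$ completes the proof. $\square$

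Fix $c\ge3$, and call a problem *moderate* if $l\le m^c$ and $\|A\|\le2^{m^c}$. For $s=n$, uniqueness of the minimizers implies $l\le n$. Theorem 2 and the first bound of Theorem 1 therefore give the following.

**Corollary 3.** *Fix $n\ge2$. For moderate jointly-extremal problems in which each criterion has a unique minimizer, and for $1\le\alpha\le m/3$, $m\ge6$, the least number of scalar calls that suffices to $\alpha$-estimate $\rho_1$ equals $e^{mI(1/\alpha)}$ up to a factor polynomial in $m$.*

Thus, up to polynomial factors, the exact radius costs $2^m$ calls and a factor of two costs $(1.139\ldots)^m$ calls. This holds already for $n=2$, where two calls solve the problem itself.

**Corollary 4.** *Fix any partition, and let $\alpha=\alpha(m)\ge1$. Let $Q(m,\alpha)$ be the least number of calls of the $q$-solver that suffices to $\alpha$-estimate $\rho_1$ on all moderate problems. Then $Q(m,\alpha)$ is polynomially bounded if and only if $\alpha=\Omega(\sqrt{m/\ln m})$. If $\alpha=o(\sqrt{m/\ln m})$, then*
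$$\ln Q(m,\alpha)=(1+o(1))\,mI(1/\alpha).$$

*Proof.* If $\alpha=\Omega(\sqrt{m/\ln m})$, Theorem 1 with $\eta=1$ gives a polynomial bound.

If $\alpha=o(\sqrt{m/\ln m})$, then $mI(1/\alpha)/\ln m\to\infty$, so polynomial factors do not affect the asymptotics of $\ln Q$. The function $I(x)/x^2$ extends to a positive continuous function on $[0,2]$. Hence $I((1\pm\eta)x)/I(x)\to1$ as $\eta\to0$, uniformly on $(0,1]$. Theorems 1 and 3 now give the formula.

If $\alpha$ is not $\Omega(\sqrt{m/\ln m})$, the same argument along a subsequence shows that $Q$ is not polynomially bounded. $\square$

The exponent is therefore the same for all partitions. The partition does determine whether the scalar solver is enough, as a simple hiding argument in the spirit of [11] shows.

**Theorem 4.** *Let $s<n$, $m\ge4$ and $b=\lfloor m/2\rfloor-1$. For every $\alpha\ge1$, $\alpha$-estimation of $\rho_1$ requires at least $\frac13\binom{2b}b$ calls of the scalar solver, even if $l<m$ and $\|A\|=3$.*

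*Proof.* We may assume that $1,2\in J_1$. Define
$$f_1(t)=3|t\cap N_{2b}|+[m-1\in t]+[m\in t],$$
$$f_2(t)=-3|t\cap N_{2b}|+[m-1\in t]+2[m\in t],$$
where brackets denote indicators, and let the other criteria equal $f_1$. Let $L$ consist of $N_b\cup\{m-1\}$ and the sets $N_j$ with $0\le j\le2b$, $j\ne b$, where $N_0=\emptyset$. Put
$$T_0=L\cup\{u\cup\{m\}:u\subseteq N_{2b},\ |u|\ne b\}.$$
Let $t=u\cup\{m\}$, where $u$ is a uniformly random $b$-element subset of $N_{2b}$.

Two trajectories containing different numbers of elements of $N_{2b}$ are ordered strictly and oppositely by $f_1$ and $f_2$. It follows that in both problems the Pareto set of $J_1$ is $L$. Every other group selects only $\emptyset$.

In each group, every member of $T_0\setminus L$ is strictly worse in all criteria than some member of $L$. So $\rho_1(T_0)>0$. In $J_1$, however, the only member of $L$ that dominates $t$ is $N_b\cup\{m-1\}$, and it ties with $t$ in $f_1$. So $\rho_1(T_0\cup\{t\})=0$.

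If an objective $w$ exposes $t$, then $w(u)<w(u\triangle\{j\})$ for all $j\in N_{2b}$. This forces $u=\{j\in N_{2b}:w_j<0\}$. Apply Lemma 3 with $\pi=1$ and $p=1/\binom{2b}b$. $\square$

## 4 Stability radius: explicitly given problems

The difficulty persists when a description of $T$ is available. In the *closure problem*, $T$ consists of the vertex sets of a digraph that no arc leaves. Any linear function is minimized over $T$ by one minimum cut computation [13].

**Theorem 5.** *For $s=n=2$, computing $\rho_1$ for the closure problem is NP-hard, even if both criteria have unique minimizers.*

*Proof.* It is NP-hard to compute the isoperimetric number
$$\iota=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{\sigma(S)},\qquad\sigma(S)=\min\{|S|,|V\setminus S|\},$$
of a connected graph $(V,E)$, where $\partial S$ is the set of edges with exactly one end in $S$ [14, 15].

Put $R=8|V|^2|E|^2$ and $W=4|V|^2R$. Replace every $v\in V$ by a directed cycle of length $R$. For every edge $e$ add two vertices $e^+,e^-$. For each end $v$ of $e$, add an arc from the cycle of $v$ to $e^+$ and an arc from $e^-$ to that cycle. Then $m=R|V|+2|E|<W$.

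A closed set $t$ contains each cycle entirely or not at all. Let $S$ be the set of vertices whose cycles it contains, and put
$$w(t)=|\{e:e^+\in t\}|-|\{e:e^-\in t\}|.$$
Each edge contributes $0$ or $1$ to $w(t)$, and each edge of $\partial S$ contributes $1$. Hence $w(t)\ge|\partial S|$. For every $S$, equality is attained by including $e^+$ for the edges meeting $S$ and $e^-$ for the edges inside $S$.

If $S=\emptyset$, then $w(t)=|t|$. If $S=V$, then $w(t)=m-|t|$. For all other $S$,
$$R\,\sigma(S)\le\min\{|t|,m-|t|\}\le(R+2|E|)\,\sigma(S).$$
Since $\iota\le|E|$, these observations give
$$\frac\iota{R+2|E|}\le\varphi\le\frac\iota R,\qquad\text{where }\varphi=\min_{t\in T\setminus\{\emptyset,N_m\}}\frac{w(t)}{\min\{|t|,m-|t|\}}.$$

Take $f_1(t)=Ww(t)+|t|$ and $f_2(t)=Ww(t)-|t|$. By connectivity, $w$ vanishes on $T$ only at $\emptyset$ and $N_m$. These are therefore the unique minimizers of $f_1$ and $f_2$, respectively. For $t'\in\{\emptyset,N_m\}$ we have $|g_i(t,t',A)-Ww(t)|\le\Delta(t,t')$. Thus (1) gives $|\rho_1-W\varphi|\le1$, and
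$$\Bigl|\frac{R\rho_1}W-\iota\Bigr|\le\frac RW+\frac{2|E|^2}R=\frac1{2|V|^2}.$$
As $\iota$ is a fraction with denominator at most $|V|/2$, it can be recovered from $\rho_1$ in polynomial time. $\square$

For hardness of approximation we use the list decoding of concatenated Reed–Solomon and Hadamard codes due to Guruswami and Sudan [16]. For all integers $k,R\ge2$ it provides a map $C:\{0,1\}^k\to\{-1,1\}^h$ with $R\le h=O(k^2R^4)$. In time polynomial in $k$ and $R$, one can evaluate $C$ and list, for any sign vector $\sigma$, all $x$ with $\langle\sigma,C(x)\rangle\ge h/R$. The idea of encoding NP witnesses by such codes appears in [17].

**Theorem 6.** *For every $\varepsilon\in(0,1/4)$ there is a class of problems with $s=n=2$, unique minimizers and a polynomial-time scalar solver, on which estimating $\rho_1$ within a factor $m^{1/4-\varepsilon}$ is NP-hard.*

*Proof.* Let $\Phi$ be a Boolean formula in $k$ variables. Put $R=k^{\lceil1/\varepsilon\rceil}$, take the code above, and put $m=2h+1$ and $K=2\lceil h/R\rceil$. Identify subsets of $X$ with their $\pm1$ indicator vectors. Consider the problem on $T(U)$ from Section 3 with
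$$U=U_K\cup\{(C(x),-C(x)):x\text{ satisfies }\Phi\}.$$
If $\Phi$ is satisfiable, then $\omega(U)=h$. Otherwise $\omega(U)\le K\le4h/R$. By (11), the radii in the two cases are separated by a factor $\Omega(R)$. Since $m=O(k^2R^4)$, this exceeds $m^{1/4-\varepsilon}$ for large $k$.

It remains to maximize an arbitrary linear function $\langle v,u\rangle$ over $U$ in polynomial time. Over $U_K$ this is done by sorting. Let $\Sigma$ be the sum of the $K$ largest numbers $|v_j|$, and let $\tau$ be the least of these $K$ numbers. The maximum over $U_K$ is at least $\Sigma$: use the signs of $v$ on these $K$ coordinates and the better constant sign on the rest.

Suppose that $u=(C(x),-C(x))$ is better than all of $U_K$. Truncate the coordinates of $v$ to $[-\tau,\tau]$, obtaining $v'$. Then $\|v-v'\|_1=\Sigma-K\tau$, so $\langle v',u\rangle>K\tau$. In particular, $\tau>0$.

The vector $v'/\tau$ is the average, over $\theta\in[-1,1]$, of the sign vectors of $v'/\tau-\theta\mathbf1$. Apart from finitely many values of $\theta$, there are at most $2h+1$ such vectors. One of them, say $(\sigma',\sigma'')$, has inner product greater than $K$ with $u$. Hence $x$ occurs in the decoding list of $\sigma'$ or of $-\sigma''$.

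So $2(2h+1)$ decodings produce every codeword that can improve on $U_K$. Checking them against $\Phi$ and comparing objective values solves the problem. $\square$

## 5 Quasi-stability radius

In (2) the outer minimum runs over the known set $L$, so the extremal perturbations need not be guessed. The method of [2] then carries over directly (compare [4, 5]). We record this for contrast.

**Theorem 7.** *For every partition, $\rho_2$ can be found exactly with at most $sl\Lambda$ calls of the $q$-solver.*

*Proof.* By (2) and (4), the inequality $\rho_2<\lambda$ is equivalent to
$$\exists t'\in L\ \ \forall k\in N_s\ \ \exists t\in T\ \ \forall i\in J_k\quad f_i(t,A-\lambda B_{t'})<f_i(t',A-\lambda B_{t'}).$$
Strictness excludes $t=t'$. For fixed $t'$ and $k$, one call decides whether such a $t$ exists: minimize one criterion of the group and impose the other inequalities as constraints. Bisection determines the integer $m!\rho_2$ in at most $\Lambda$ steps. $\square$

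**Corollary 5.** *For the two-criteria jointly-extremal closure problem with unique minimizers, the efficient set and the quasi-stability radius are computable in polynomial time, whereas the stability radius is NP-hard to compute.*

The bounds of Section 3 concern algorithms that use $T$ through a solver, and do not exclude fast methods for particular families such as those of [3]. For explicitly given families with a polynomial-time scalar solver, we do not know whether the exponent $1/4$ in Theorem 6 can be raised to the exponent $1/2$ of Corollary 2.
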